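# High-confidence error estimates for an entire learning curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy evaluation algorithms are often assessed by storing the true values of $m$ random states and reusing them at each of $K$ learning steps. For the clipped percentage error, the existing guarantee uses on the order of $\epsilon^{-2}\log(K/\delta)$ states. We determine how many are needed when the value functions come from linear TD(0) with independent on-policy transitions and square-summable step sizes. For a fixed discount and loss, and in the worst case over chains and features, the answer is
$$\Theta\big(\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\log\log\log K\big).$$
We also find the exact constant on the triple logarithm. For reversible chains, the triple logarithm is replaced by the iterated logarithm $\log^*K$, again with an exact constant. The length of a run therefore costs almost nothing, yet no fixed number of states suffices for all runs.

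## 1 INTRODUCTION

Policy evaluation algorithms are compared through learning curves, which plot the value error against the number of updates. In large domains this error cannot be computed exactly. Instead, the experimenter samples some states, estimates their values offline, and scores every iterate against this cache.

Sajed, Chung and White (2018) gave a guarantee for this procedure, using a percentage error clipped at $c$. By Hoeffding's inequality and a union bound, $c^2\log(4K/\delta)/(2\epsilon^2)$ states suffice to score $K$ value functions to accuracy $\epsilon$. For unrelated value functions this order is unavoidable. The points on a learning curve, however, are successive iterates of one algorithm.

There are several ways to use this structure. Uniform bounds for linear predictors (Bartlett and Mendelson, 2002) replace $K$ by the dimension or the norm of the weights, both of which can be arbitrarily large. Hold-out analyses of regularized least squares use a geometric grid of parameters (Caponnetto and Yao, 2010). Along a run, such a grid suggests a cost of $\epsilon^{-2}\log\log K$. Path length bounds do not remove the dependence on the problem, since even gradient flow on a quadratic can be arbitrarily long (Gupta, Balakrishnan and Ramdas, 2021). The variation inequalities of Le Merdy and Xu (2012) require a contractivity property that temporal-difference (TD) learning lacks in value space. Finally, convergence results for TD (Tsitsiklis and Van Roy, 1997; Bhandari, Russo and Singal, 2018) describe the true error, and do not address the error seen on a cache. This leaves a basic question: does a longer run need a larger cache, and if so, how much larger?

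We answer this question for linear TD(0) with discount $\gamma$. As $K\to\infty$, the number of states needed is
$$(1+o(1))\,\frac{c}{\epsilon}\cdot\frac{\log\log\log K}{\log\big(\pi/(2\arcsin\gamma)\big)}.$$
For reversible chains, where TD is a gradient method (Ollivier, 2018), it is $(1+o(1))(c/\epsilon)\log^*K$. The upper bounds do not depend on the number of features or on their conditioning. The lower bounds come from runs whose true error is always tiny, but which at some step show the largest possible loss on many cached states at once. This happens although the learner never sees the cache.

## 2 MEASURING A LEARNING CURVE

A fixed policy induces a Markov chain with transition operator $P$, stationary distribution $d$ and value function $v^*\in L^2(d)$, for a discount $\gamma\in(0,1)$. We write $\|\cdot\|$ for the $L^2(d)$ norm and $|\cdot|$ for the Euclidean norm. Given features $\phi(s)\in\mathbb R^n$, TD(0) produces estimates $\hat v_t=\phi^\top w_t$ through
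$$w_{t+1}=w_t+\alpha_t\big(R_t+\gamma\hat v_t(S_t')-\hat v_t(S_t)\big)\phi(S_t),\qquad 0\le t<K.$$
We take $K\ge16$ throughout.

**Assumption 1.** The transitions $(S_t,R_t,S'_t)$ are i.i.d. with $S_t\sim d$. The initial weights and the step sizes $\alpha_t\ge0$ are deterministic, and
$$\sup_s|\phi(s)|\le1,\quad \sum_t\alpha_t^2\le1,\quad \|\hat v_0-v^*\|\le1,\quad \mathbb E\big(R_t+\gamma v^*(S_t')-v^*(S_t)\big)^2\le1.$$

The last two conditions fix the unit of reward. For $c,\tau>0$, the clipped percentage loss is
$$\ell_c(v_1,v_2)=\min\Big(c,\frac{|v_1-v_2|}{|v_2|+\tau}\Big).$$
The cache consists of i.i.d. states $s_1,\dots,s_m\sim d$, independent of the run. The true error, the reported error and the largest discrepancy along the curve are
$$\ell(\hat v)=\mathbb E_{S\sim d}\,\ell_c(\hat v(S),v^*(S)),\qquad \hat\ell(\hat v)=\frac1m\sum_{i=1}^m\ell_c(\hat v(s_i),v^*(s_i)),$$
$$\mathrm{gap}=\max_{t\le K}|\ell(\hat v_t)-\hat\ell(\hat v_t)|.$$
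Let $m^*(K,\epsilon,\delta)$ be the least $m$ such that $\Pr(\mathrm{gap}>\epsilon)\le\delta$ for every problem satisfying Assumption 1.

We take the stored values to be exact. The loss is $(1+c)/\tau$-Lipschitz in its second argument, so rollout errors of size $\epsilon'$ change $\hat\ell$ by at most $(1+c)\epsilon'/\tau$, for all $\hat v$ at once. They add no dependence on $K$.

We treat two cases together. The *general case* allows all chains, and the *reversible case* allows only reversible ones. Put $\omega=\arcsin\gamma$ and $a=2\omega/\pi$, and define
$$\Lambda=\frac{\log\log\log K}{\log(1/a)}\quad\text{(general)},\qquad\qquad \Lambda=\log^*K\quad\text{(reversible)}.$$
Here $\log^*K$ is the number of logarithms needed to bring $K$ down to at most 1. Constants $C$ may change from line to line. They depend only on $\gamma,c,\tau$ and the slack parameters $\beta,b$ introduced below.

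## 3 HIGH-CONFIDENCE ESTIMATES ALONG A RUN

### 3.1 OVERVIEW

We split the run into a deterministic mean path and noise, using the notation in Table 1.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $\Phi$ | the map $w\mapsto\phi^\top w$ into $L^2(d)$ |
| $B$ | the operator $I-\gamma P$ |
| $\theta_t$ | elapsed time $\sum_{j<t}\alpha_j$, at most $\sqrt K$ |
| $\bar w(\theta)$ | solution of $\dot{\bar w}=-\Phi^*B(\Phi\bar w-v^*)$ with $\bar w(0)=w_0$ |
| $x(\theta)$ | mean path $\Phi\bar w(\theta)-v^*$, for $0\le\theta\le\theta_K$ |
| $u_t$ | noise $w_t-\bar w(\theta_t)$ |

Thus $\hat v_t=v^*+x(\theta_t)+\Phi u_t$. Note that $\|\Phi u\|_\infty\le|u|$, and that $P$ is a contraction on $L^2(d)$.

Lemma 2 covers the mean path by polynomially many $L^2(d)$ balls, and Lemma 3 covers the noise in the supremum norm. An $L^2(d)$ cover is not enough by itself, because a small move can be large at a cached state. Lemma 4 counts the cached states at which this can happen simultaneously. It is the only source of dependence on $K$.

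### 3.2 MAIN RESULT

**Theorem 1.** *Fix $\beta>0$. Under Assumption 1, for all $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{gap}\le C\sqrt{\frac{\log(e/\delta)}{m}}+(1+\beta)\frac{c\Lambda}{m}.$$

**Proof:** Put $\lambda=\log(e/\delta)$ and $\eta=\sqrt{\lambda/m}$. We may assume $\eta<1$, so $m\ge2$. Take the step function $x^\circ$ from Lemma 4, and define functions of the state by
$$f_t=\ell_c\big(v^*+x^\circ(\theta_t)+\Phi u_t,\;v^*\big).$$
Replacing the loss of $\hat v_t$ by $f_t$ changes its true mean by at most $1/(m\tau)$. It changes its cache mean by at most
$$W=\sup_\theta\frac1m\sum_i\min\big(c,\;|x(\theta)-x^\circ(\theta)|(s_i)/\tau\big).$$
Lemma 4 gives $\mathbb EW\le((1+\beta)c\Lambda+C)/m$. One cached state affects $W$ by at most $c/m$. By the bounded differences inequality, $W\le\mathbb EW+C\eta$ with probability at least $1-\delta/3$.

It remains to control the $f_t$, which we do by chaining. By Lemma 3 and Markov's inequality, the following holds with probability at least $1-\delta/3$: for every $k\ge0$, the set $\{u_t\}$ has a $2^{-k}$-net of size $C8^k/\delta$. Condition on such a run. By Lemma 2, the values of $x^\circ$ have a $2^{-k}$-net in $L^2(d)$ of size $C2^{Ck}$.

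Let $k_1=\lceil\log_2(1/\eta)\rceil$. For $0\le k\le k_1$, obtain $f_t^k$ from $f_t$ by rounding both $x^\circ(\theta_t)$ and $u_t$ to their $2^{-k}$-nets. Obtain $f_t^{k_1+1}$ by rounding only $u_t$, to its $2^{-k_1}$-net. Set $f_t^{-1}=0$. Then $\|f_t-f_t^{k_1+1}\|_\infty\le\eta/\tau$.

The links $f_t^k-f_t^{k-1}$ are bounded by $c$ and have norm at most $C2^{-k}$. The logarithm of their number is at most $C\lambda_k$, where $\lambda_k=k+\lambda$ for $k\le k_1$, and $\lambda_{k_1+1}=k_1+\lambda+\log m$. Apply Bernstein's inequality, allowing total failure probability $2^{-k-1}\delta/3$ at level $k$. Simultaneously for all $t$, the true and cache means of $f_t$ then differ by at most
$$\frac{2\eta}\tau+C\sum_{k=0}^{k_1+1}\Big(2^{-k}\sqrt{\frac{\lambda_k}m}+\frac{\lambda_k}m\Big)\le C\Big(\eta+(k_1+2)^2\eta^2+\frac{\log m}m\Big)\le C\eta .$$
A union bound over the three events finishes the proof. ∎

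The next two lemmas are proved in Appendix A.

**Lemma 2 (Mean path).** *Fix $b\in(a,1)$ and let $p=2/(1-b)$.*

1. *For all $\theta$, $\|x(\theta)\|+(1+\theta)\|\dot x(\theta)\|\le C\|x(0)\|$.*
2. *For each $j\ge0$ there is a step function $x_j$ with at most $C2^{pj}$ pieces, whose values are values of $x$, such that $\sup_\theta\|x(\theta)-x_j(\theta)\|\le2^{-j}$.*
3. *For a reversible chain, write $\|f\|_B^2=\langle f,Bf\rangle$. If $\theta\le\theta'$, then $\|x(\theta')-x(\theta)\|_B^2\le\|x(\theta)\|_B^2-\|x(\theta')\|_B^2$.*

**Lemma 3 (Noise).** *Starting from $u_0=0$, record $u_t$ whenever it is at distance at least $\eta$ from the last recorded value. The expected number of new records is at most $C\eta^{-2}\sum_t\alpha_t^2$.*

**Lemma 4 (Dependence on $K$).** *For $m\ge2$, there is a deterministic step function $x^\circ$ with at most $m^C$ pieces, whose values are values of $x$, such that $\sup_\theta\|x(\theta)-x^\circ(\theta)\|\le1/m$ and, with probability at least $1-C/m$,*
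$$\sup_\theta\ \#\big\{i:\ |x(\theta)-x^\circ(\theta)|(s_i)>1/m\big\}\le(1+\beta)\Lambda+C.$$

**Proof:** *General case.* Choose $b>a$ and $\nu\in(0,1/3)$ so that $b'=b+3\nu/p$ satisfies $\log(1/b')\ge\log(1/a)/(1+\beta)$. Choose $1\le j_0\le C\log m$ with
$$\sum_{j\ge j_0}2^{-\nu j}\le\frac1{18m^2}. \tag{1}$$
Put $x^\circ=x_{j_0}$ and $j_1=\max(j_0,\lceil\log_2\log K\rceil)$. For $j_0\le j<j_1$, let $g_j(\theta)=|x_{j+1}(\theta)-x_j(\theta)|$.

By Lemma 2, the mean path has length at most $C\log K$. Split it into at most $C2^{j_1}\log K\le C2^{pj_1}$ time intervals $I$ with $\int_I\|\dot x\|\le2^{-j_1}$. For $\theta$ in the interval $I$ with left endpoint $\theta_I$, let
$$g_{j_1}(\theta)=|x(\theta_I)-x_{j_1}(\theta)|+\int_I|\dot x|.$$
At every state, $|x-x^\circ|\le\sum_{j=j_0}^{j_1}g_j$. Moreover $\|g_j(\theta)\|\le3\cdot2^{-j}$, and the tuple $(g_{j_0}(\theta),\dots,g_j(\theta))$ takes at most $C2^{pj}$ values as $\theta$ varies.

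Say that $\theta$ *hits* $s_i$ at level $j$ if $g_j(\theta)(s_i)>2^{-\nu j}$. For fixed $\theta$, this has probability at most $9\cdot2^{-(2-2\nu)j}$. Consider lists $(i_1,k_1),\dots,(i_r,k_r)$ with distinct cache indices and levels $j_0\le k_1\le\dots\le k_r\le j_1$. Call such a list *heavy* if
$$(2-3\nu)(k_1+\dots+k_r)\ge pk_r .$$
The cached states are independent. So the probability that some $\theta$ makes all the hits in a given heavy list is at most
$$C2^{pk_r}\prod_l9\cdot2^{-(2-2\nu)k_l}\le C\prod_l9\cdot2^{-\nu k_l}.$$
By (1), the sum over all heavy lists is at most $C\sum_{r\ge1}(2m)^{-r}\le C/m$.

Suppose no heavy list occurs, and fix $\theta$. By (1), each of the $r$ states counted in the lemma is hit at some level. Order these states by level, and put $\Sigma_l=k_1+\dots+k_l$. No initial segment of this list is heavy, so
$$(2-3\nu)\Sigma_l<p(\Sigma_l-\Sigma_{l-1}),\qquad\text{that is,}\qquad\Sigma_{l-1}<b'\,\Sigma_l .$$
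Also $\Sigma_1\ge j_0$ and $\Sigma_r\le pj_1$. Since $j_1/j_0\le C\log\log K$,
$$r\le1+\frac{\log(pj_1/j_0)}{\log(1/b')}\le(1+\beta)\Lambda+C .$$

*Reversible case.* The function
$$H(\theta)=\|x(0)\|_B^2-\|x(\theta)\|_B^2+\frac{\log(1+\theta)}{\log K}$$
is continuous, increasing and at most 3. Let $\mathcal P_j$ divide time into $2^j$ intervals with equal increments of $H$. Let $\tilde x_j$ take the value of $x$ at the left endpoint of each interval. By Lemma 2, on each of these intervals the path has diameter at most $C2^{-j/2}$ and length at most $C2^{-j}\log K$.

We use the Rademacher–Menshov argument. On $I\in\mathcal P_j$, for $l\ge j$, the difference $\tilde x_{l+1}-\tilde x_l$ takes at most $2^{l-j}$ nonzero values, each of norm at most $C2^{-l/2}$. Bounding a maximum by a root sum of squares gives, for $j'>j$,
$$\Big\|\sup_{\theta\in I}|\tilde x_{j'}-\tilde x_j|\Big\|\le Cj'2^{-j/2}.\tag{2}$$
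The same device, applied to the functions $\int_I|\dot x|$, gives
$$\Big\|\sup_\theta|x-\tilde x_j|\Big\|\le C2^{-j/2}\log K.\tag{3}$$

Choose $200\le j_0\le C\log m$ large enough that $\sum_{j\ge j_0}2^{-j/16}\le1/m$ and $\|x-\tilde x_{j_0}\|\le1/m$. Put $x^\circ=\tilde x_{j_0}$. Let $j_{r+1}=\lceil2^{j_r/16}\rceil$, and stop at the first $R$ with $j_R\ge4\log_2\log K$. Since $j_{r+1}/50\ge\exp(j_r/50)$, we have $R\le\log^*K$.

Take $j=j_r$ and $j'=j_{r+1}$. At a random state, the supremum in (2) exceeds $2^{-j/16}$ with probability at most $C2^{-3j/4}$. The probability that two cached states do so for the same $I\in\mathcal P_j$ is therefore at most $Cm^22^{-j/2}$. For $j=j_R$, the supremum in (3) exceeds $2^{-j/16}$ at some cached state with probability at most $Cm2^{-3j/8}$.

These probabilities sum to at most $C/m$. Outside these events, each $\theta$ has at most one exceptional cached state for each $r<R$. At every other cached state, $|x-x^\circ|\le\sum_r2^{-j_r/16}\le1/m$. ∎

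## 4 RUNS THAT DEFEAT THE CACHE

We now show that the second term in Theorem 1 is attained.

**Theorem 5.** *Fix $\beta\in(0,1)$ and let $J=\lfloor(1-\beta)\Lambda\rfloor$. In each of the two cases, for all sufficiently large $K$, there is a problem satisfying Assumption 1, with a finite ergodic chain, rewards bounded by 2 and $w_0=0$, for which the following holds. For every $m$, with probability at least $1-1/J$,*
$$\max_{t\le K}\ell(\hat v_t)\le J^{-2}\qquad\text{and}\qquad\max_{t\le K}\hat\ell(\hat v_t)\ge c\,\frac{\min(J,m)}m .$$

The idea is to make TD learn one feature at a time by separating their scales, as Gupta et al. (2021) do for gradient flow. The resulting path traverses a tree of depth $J$. Each level of the tree searches for one more cached state.

**Definition 4.1.** Fix $\omega'<\omega$, independent of $J$. A *design* consists of an even $N\ge J^{13}$, a real $N\times N$ matrix $T$, a nonzero $h\in\mathbb R^N$, and mean-zero functions $L_1,\dots,L_N$ on a finite probability space $\Omega$. Write $Lz=\sum_kz_kL_k$, and let $h^{(k)}$ be $h$ with its first $k$ entries set to zero. We require:

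- **(D1)** $T$ is lower triangular with unit diagonal, and $\sum_{j<k}|T_{kj}|\le1$. For nonzero $z\in\mathbb C^N$, $z^*Tz\neq0$ and $|\arg z^*Tz|\le\omega'$.
- **(D2)** $|L_k|\le N$, and $\mathbb E_\Omega(Lz)^2\le z^\top Tz/J$ for real $z$.
- **(D3)** $|h_k|\le1$, $Lh=0$ and $h^\top Th\le J^{-7}$.
- **(D4)** $\Omega$ carries uniform labels $X_j\in\{1,\dots,n_j\}$, for $j\le J$. There are functions $G_j$ with $G_j(i,i)\ge J$ and $\mathbb E_\Omega G_j(i,X_j)^2\le J^{-10}$ for all $i$. For every $(i_1,\dots,i_J)$, some $k$ satisfies $Lh^{(k)}=\sum_j\pm G_j(i_j,X_j)$, where the signs may depend on the state.

**Proof of Theorem 5:** Take the design from Lemma 7 and the corresponding problem from Lemma 6. Use $\alpha_t=K^{-2/3}$. By Lemma 3, $\max_t|u_t|\le J^{-3}$ except with probability $CJ^6K^{-1/3}$. On this event, Lemma 2 gives
$$\ell(\hat v_t)\le\|\hat v_t-v^*\|/\tau\le CJ^{-3}\le J^{-2}\qquad\text{for all }t.$$

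Let $J'=\min(J,m)$. The states $s_1,\dots,s_{J'}$ lie in $\Omega$ except with probability $J^{-2}$. Condition on this. Choose $i_j=X_j(s_j)$ for $j\le J'$, and $i_j=1$ otherwise. By independence and Chebyshev's inequality, $|G_j(i_j,X_j(s_l))|\le1/2$ for all $l\le J'$ and $j\ne l$, except with probability $4J^{-8}$. The index $k$ from (D4) then satisfies $|Lh^{(k)}(s_l)|\ge J/2$ for every $l\le J'$.

Since $K\ge e^{N^2}$, we have $\theta_K=K^{1/3}\ge2N^{8N+4}$. Hence some $\theta_t$ lies in the interval that Lemma 6 assigns to $k$. At that step, $|\hat v_t(s_l)|\ge J/2-2\ge c\tau$, while $v^*(s_l)=0$. All $J'$ states therefore have loss $c$. The three failure probabilities sum to at most $1/J$. ∎

**Lemma 6 (From designs to chains).** *For large $J$, every design yields a finite ergodic chain, rewards bounded by 2, and features satisfying Assumption 1 with $w_0=0$. The state space contains $\Omega$, with its given conditional law and $d(\Omega)=1-J^{-3}$. We have $v^*=0$ on $\Omega$, $\|v^*\|^2\le CJ^{-7}$, and*
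$$|x(\theta)-Lh^{(k)}|\le1\ \text{ on }\Omega\qquad\text{whenever }N^{8k+4}\le\theta\le2N^{8k+4}.$$
*If $T$ is symmetric, the chain is reversible.*

**Proof:** *The chain.* Put $T'_{jk}=T_{jk}-(1-J^{-3})\mathbb E_\Omega[L_jL_k]$. By (D1) and (D2), for large $J$ and complex $z\neq0$,
$$|\operatorname{Im}z^*T'z|<\tan\omega\,\operatorname{Re}z^*T'z .$$
Change coordinates so that the symmetric part of $T'$ is the identity, and put the skew part in $2\times2$ block form. This gives real-linear maps $Z_q:\mathbb R^N\to\mathbb C$ and real numbers $|y_q|<\tan\omega$, for $q\le N/2$, such that
$$z'^\top T'z=\sum_q\operatorname{Re}\big[\overline{Z_qz'}\,(1+iy_q)Z_qz\big].$$
Define $\mu_q$ by $1-\gamma\mu_q=(1+iy_q)\cos^2\omega$. Then $|\mu_q|^2=\gamma^2+y_q^2\cos^4\omega/\gamma^2<1$.

Choose $\rho\in(\max_q|\mu_q|,1)$. For a root of unity $\zeta$ of sufficiently large order $n_0\ge3$, each $\mu_q/\rho$ is a convex combination $\sum_l\pi_q(l)\zeta^l$. The state space consists of $\Omega$ and one cycle $\mathbb Z_{n_0}$ for each $q$. Cycle $q$ has uniformly spread mass
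$$d_q=J^{-3}\Big(\frac{|Z_qh|^2}{2h^\top Th}+\frac1N\Big).$$
These masses sum to $J^{-3}$, because $Lh=0$.

With probability $1-\rho$, the chain restarts from $d$. Otherwise it takes a step drawn from $\pi_q$ if it is on cycle $q$, and resamples within $\Omega$ if it is in $\Omega$. This chain is ergodic, with stationary distribution $d$. If $T$ is symmetric, all $\mu_q$ are real. We may then take each $\pi_q$ symmetric, which makes the chain reversible.

*The features.* Define $\chi z=\sum_kz_k\chi_k$ to equal $Lz$ on $\Omega$, and
$$\chi z(q,l)=\frac{\sqrt{2/d_q}}{\cos\omega}\operatorname{Re}\big[\zeta^lZ_qz\big]$$
on the cycles. This function has mean zero on every component. Applying $P$ gives zero on $\Omega$, and multiplies $Z_qz$ by $\mu_q$ on cycle $q$. Hence
$$\langle\chi z',B\chi z\rangle=z'^\top Tz.\tag{4}$$
Since $T'_{kk}\le1$ and $d_q\ge J^{-3}/N$, we have $|\chi_k|\le N$ everywhere. Set $D_k=N^{-8k}$ and $\phi_k=\sqrt{D_k}\,\chi_k$, so that $|\phi|\le1$.

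Let $v^*=-\chi h$, and give the transition $(s,s')$ the reward $v^*(s)-\gamma v^*(s')$. The choice of $d_q$ gives $|v^*|^2\le CJ^{-4}\le1$. Equation (4) gives $\|v^*\|^2\le J^{-7}/(1-\gamma)$.

*The path.* By (4), $x=\chi z$, where $\dot z=-\operatorname{diag}(D)Tz$ and $z(0)=h$. Thus
$$z_k(\theta)-h_ke^{-D_k\theta}=-D_k\int_0^\theta e^{-D_k(\theta-s)}\sum_{j<k}T_{kj}z_j(s)\,ds .$$
By induction,
$$\int_0^\infty|z_k|\le\frac1{D_k}+\max_{j<k}\int_0^\infty|z_j|\le\frac2{D_k}.$$
It follows that $|z_k(\theta)-h_ke^{-D_k\theta}|\le2N^{-8}$. On the stated time interval, every coordinate of $z-h^{(k)}$ is therefore at most $3N^{-4}$ in absolute value. So $|x-\chi h^{(k)}|\le3N^{-2}$. ∎

**Lemma 7 (Designs exist).** *For $J$ as in Theorem 5 and large $K$, there is a design with $e^{N^2}\le K$. In the reversible case, it can be chosen with $T=I$.*

**Proof:** *General case.* Choose $b\in(0,a)$ with $(1-\beta)\log(1/b)<\log(1/a)$. Expand $(1-\zeta)^b=1-\sum_{l\ge1}\kappa_l\zeta^l$. The coefficients sum to one and satisfy $\kappa_l\ge l^{-1-b}/C$. Let $T$ be lower triangular, with unit diagonal and $T_{k+l,k}=-\kappa_l$. Then
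$$z^*Tz=\frac1{2\pi}\int_0^{2\pi}(1-e^{is})^b\Big|\sum_kz_ke^{iks}\Big|^2ds,$$
which gives (D1) with $\omega'=b\pi/2$. For real $z$, extended by zeros,
$$z^\top Tz=\tfrac12\sum_{l\ge1}\kappa_l\sum_{k\in\mathbb Z}(z_{k+l}-z_k)^2.\tag{5}$$
Row $k$ of $T$ sums to $\prod_{l<k}(1-b/l)\le k^{-b}$, so $\mathbf 1^\top T\mathbf 1\le CN^{1-b}$.

Let $M_0=1$ and $M_j=3n_jM_{j-1}$, where $n_j$ is the least integer for which $M_j^b\ge J^{13}M_{j-1}$. Then $n_j\ge J^{13}/3$ and $M_j\le2(J^{13}M_{j-1})^{1/b}$. Set $N=2M_J$. It follows that $\log N\le Cb^{-J}\log J$. By the choice of $b$, we have $e^{N^2}\le K$ for large $K$.

Divide $\{1,\dots,N\}$ into $n_1$ equal intervals, the blocks of level 1. For $j<J$, divide the middle third of each level-$j$ block into $n_{j+1}$ equal blocks of level $j+1$. A third of a level-$j$ block has length $N/M_j$. Let $\nabla_Iz$ be the average of $z$ on the last third of block $I$, minus its average on the first third. Jensen's inequality and (5) give
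$$\sum_{I\text{ of level }j}(\nabla_Iz)^2\le C(N/M_j)^{b-1}z^\top Tz.\tag{6}$$

Let $\Omega$ carry independent uniform labels $X_j$, and an independent random sign $\sigma_I$ for each block. If $I$ has level $j$ and is the $i$th among its siblings, put $\psi_I=\sigma_I\mathbf 1\{X_j=i\}$. With $\eta=J^{-4}N^{(b-1)/2}$, define
$$h=\eta\mathbf 1,\qquad Lz=\frac J\eta\sum_I(\nabla_Iz)\psi_I .$$
Then (D3) holds. Each coordinate lies in an outer third of at most one block, so $|L_k|\le J/\eta\le N$. The $\psi_I$ are orthogonal, and (6) gives
$$\mathbb E_\Omega(Lz)^2\le CJ^{10}\sum_j\frac{M_j^{1-b}}{n_j}\,z^\top Tz\le CJ^{-2}z^\top Tz .$$
This proves (D2).

Finally, $(i_1,\dots,i_J)$ selects nested blocks $I_1,\dots,I_J$. For $k$ in the middle third of $I_J$, we have $Lh^{(k)}=J\sum_j\psi_{I_j}$. So (D4) holds with $G_j(i,i')=J\mathbf 1\{i=i'\}$.

*Reversible case.* We nest copies of the Hilbert-matrix example for divergent orthogonal series (see Kashin and Saakyan, 1989). Hilbert's inequality states that the matrix with entries $1/(i-k+\frac12)$, for $i,k\in\mathbb Z$, has operator norm at most $\pi$.

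Let $M_0=1$, $n_j=\lceil\exp(J^7M_{j-1})\rceil$ and $M_j=n_jM_{j-1}$. Form a tree of depth $J$ in which each node $I$ at depth $j-1$ has $n_j$ children. Give this node the coordinates $(I,k,\pm)$ for $-n_j<k\le n_j$. Leaves have no coordinates. With independent labels and signs as before, set $T=I$ and
$$L_{(I,k,\pm)}=\pm\frac{\sigma_I\sqrt{n_j}}{J\,(X_j-k+\frac12)},\qquad h_{(I,k,\pm)}=\frac{J^2}{\sqrt{n_j}\log n_j}.$$
Hilbert's inequality gives $\mathbb E_\Omega(Lz)^2\le2\pi^2J^{-2}|z|^2$. Also $Lh=0$, and
$$|h|^2=\sum_j\frac{4J^4M_{j-1}}{\log^2n_j}\le4J^{-9}.$$
The entrywise bounds are immediate, so (D1)–(D3) hold.

Order the coordinates recursively. A node lists its plus coordinates in increasing $k$, inserting the whole list of child $k$ just after $(I,k,+)$ when $k\ge1$. It then lists its minus coordinates. Cut the list on reaching the leaf $(i_1,\dots,i_J)$. Completed and unstarted nodes contribute zero, so the representation in (D4) holds with
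$$G_j(i,i')=\frac J{\log n_j}\sum_{-n_j<k\le i}\frac1{i'-k+\frac12}.$$
The harmonic sum gives $G_j(i,i)\ge J$. Hilbert's inequality gives $\mathbb E_\Omega G_j(i,X_j)^2\le2\pi^2J^2/\log^2n_j\le J^{-10}$.

The numbers $Y_j=3J^7M_j$ satisfy $Y_j\le e^{Y_{j-1}}$, and $N=4\sum_{j=1}^JM_j\le Y_J$. Hence $\log^*(e^{N^2})\le J+\log^*(3J^7)+2$, which is less than $\log^*K$ for large $K$. ∎

**Corollary 1.** *In both the general and the reversible case:*

1. *For fixed $\epsilon\in(0,c)$ and $\delta\in(0,1)$, $m^*(K,\epsilon,\delta)=(1+o(1))\,c\Lambda/\epsilon$ as $K\to\infty$.*
2. *Uniformly over $K\ge16$ and all sufficiently small $\epsilon$ and $\delta$, $m^*=\Theta\big(\epsilon^{-2}\log(1/\delta)+\Lambda/\epsilon\big)$.*

**Proof:** Both upper bounds follow from Theorem 1.

For the first lower bound, suppose $m\le(1-\beta)cJ/\epsilon$. For large $K$, Theorem 5 gives
$$\mathrm{gap}\ge\min\big(c,\epsilon/(1-\beta)\big)-J^{-2}>\epsilon$$
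with probability greater than $\delta$. Now let $\beta\to0$.

For the second, take two equally likely states, zero step sizes, $v^*=0$, and $\hat v_0$ the indicator of one state. The reported error is a scaled binomial average. The standard lower bound on binomial tails gives $m^*\ge\epsilon^{-2}\log(1/\delta)/C$. This suffices if $\Lambda\le1/\epsilon$. Otherwise $K$ is large, and Theorem 5 applies with $\beta=1/2$ and $J^{-2}<\epsilon$. It rules out every $m\le cJ/(2\epsilon)$. ∎

## 5 CONCLUSION

We have determined the number of cached states needed to report a whole TD learning curve with high confidence. The length of the run enters only through an additive term of order $\epsilon^{-1}\log\log\log K$, or $\epsilon^{-1}\log^*K$ for reversible chains. The coefficient of the triple logarithm grows as the square root of the horizon, since $1/\log(1/a)\sim\pi/\sqrt{8(1-\gamma)}$ as $\gamma\to1$.

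Several questions remain. The constant $C$ in Theorem 1 depends on the discount and the loss, and we have not optimized it, so the union bound may still give smaller numbers in a particular experiment. The lower bounds use extremely long runs and badly conditioned features. We also assumed independent on-policy transitions and square-summable step sizes. The corresponding cache sizes for a single trajectory, for step sizes that do not shrink, and for off-policy algorithms are open.

## A SUPPLEMENTARY LEMMAS

**Proof of Lemma 2:** We interpolate along an analytic family of operators, following the method of Stein (1956). Work in the complex span of the features and $v^*$, and compress $B$ to this finite-dimensional space. Then $x(\theta)=e^{-\theta QB}x(0)$, where $Q=\Phi\Phi^*$ satisfies $0\le Q\le I$. The operator estimates below are uniform in $Q$, so by continuity we may assume that $Q$ is invertible.

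For unit $f$, the number $\langle f,Bf\rangle$ lies in the disc of radius $\gamma$ about 1. Its argument is thus at most $\omega$ in absolute value. Writing $B=\operatorname{Re}B+i\operatorname{Im}B$ with Hermitian parts, it follows that
$$B_\pm=\frac12\Big(\frac{\operatorname{Re}B}{\cos\omega}\pm\frac{\operatorname{Im}B}{\sin\omega}\Big)$$
are positive semidefinite, with $(1-\gamma)I\le B_++B_-\le CI$. Define $B_z=e^zB_++e^{-z}B_-$ on the strip $0\le\operatorname{Im}z\le\omega/b$. Then $B_{i\omega}=B$, and $\omega<\omega/b<\pi/2$.

Fix $\psi\in(\omega/b,\pi/2)$. For unit $f$, the number $\langle f,B_zf\rangle$ has modulus at least $e^{-|\operatorname{Re}z|}/C$ and argument in $[-\omega/b,\omega/b]$. So if $\zeta\neq0$ and $|\arg\zeta|\ge\psi$, then $\|(B_z-\zeta Q^{-1})^{-1}\|\le Ce^{|\operatorname{Re}z|}$. The identity
$$\zeta(\zeta-QB_z)^{-1}=I-(B_z-\zeta Q^{-1})^{-1}B_z$$
bounds its left side by $Ce^{2|\operatorname{Re}z|}$. The contour integral for an analytic semigroup (Kato, 1966, Chapter IX) is linear in the resolvent, and gives
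$$\|e^{-\theta QB_z}\|+\|\theta QB_ze^{-\theta QB_z}\|\le Ce^{2|\operatorname{Re}z|}.\tag{7}$$
At $z=i\omega$, together with $\|QB\|\le2$, this proves part 1.

If $B$ is self-adjoint, then $QB$ is self-adjoint and nonnegative in the $B$ inner product. Part 3 follows by diagonalizing, because $(y-y')^2\le y^2-y'^2$ for $y\ge y'\ge0$. The same argument applies to $B_z$ for real $z$.

For part 2, fix times $\vartheta_0<\dots<\vartheta_M$, and consider
$$F(z)=e^{-z^2}\Big(\big(e^{-\vartheta_kQB_z}-e^{-\vartheta_{k-1}QB_z}\big)x(0)\Big)_{k=1}^M$$
with the Hilbert direct-sum norm. This function is analytic. By (7), its norm is at most $C\sqrt M$ throughout the strip. For real $z$, the inequality in part 3 telescopes, and $B_z$ has condition number at most $Ce^{2|z|}$. So $\|F(z)\|\le C$ on the real line. The three-lines theorem at $z=i\omega$ now gives
$$\sum_{k=1}^M\|x(\vartheta_k)-x(\vartheta_{k-1})\|^2\le CM^b .$$
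Start a new piece of $x_j$ whenever $x$ reaches distance $2^{-j}$ from its value at the start of the current piece. After $M$ completed pieces, $M4^{-j}\le CM^b$. Hence $M\le C2^{pj}$. ∎

**Proof of Lemma 3:** Let $A=\Phi^*B\Phi$, so that $\|A\|\le2$. Differentiating $|e^{-sA}u|^2$ gives
$$2(1-\gamma)\int_0^\theta\|\Phi e^{-sA}u\|^2ds\le|u|^2-|e^{-\theta A}u|^2,$$
and the same holds for $A^\top$. In particular, $e^{-\theta A}$ is a contraction. For a unit vector $z$,
$$z^\top(u-e^{-\theta A}u)=2\int_0^{\theta/2}\langle\Phi e^{-sA^\top}z,\;B\Phi e^{-sA}u\rangle\,ds .$$
By Cauchy–Schwarz,
$$|u-e^{-\theta A}u|^2\le C\big(|u|^2-|e^{-\theta A}u|^2\big).\tag{8}$$

Write $\Delta_t=\hat v_t-v^*$. The TD update is $w_{t+1}=w_t-\alpha_t\Phi^*B\Delta_t+\alpha_t\xi_t$, where the $\xi_t$ are martingale differences with $\mathbb E|\xi_t|^2\le2+8\mathbb E\|\Delta_t\|^2$. Consequently,
$$u_{t+1}=e^{-\alpha_tA}u_t+\alpha_t\xi_t+\rho_t,\qquad \rho_t=-\int_0^{\alpha_t}(I-e^{-sA})\Phi^*B\Delta_t\,ds,$$
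with $|\rho_t|\le2\alpha_t^2\|\Delta_t\|$. Split $u=y+y'$, where both parts start at zero, $y$ is driven by $\alpha_t\xi_t$, and $y'$ is driven by $\rho_t$. Then
$$\mathbb E|y_t|^2\le\sum_{j<t}\alpha_j^2\,\mathbb E|\xi_j|^2,\qquad |y'_t|^2\le\Big(\sum_{j<t}|\rho_j|\Big)^2\le4\sum_{j<t}\alpha_j^2\|\Delta_j\|^2 .$$
With Lemma 2, this gives $\mathbb E\|\Delta_t\|^2\le C+C\sum_{j<t}\alpha_j^2\,\mathbb E\|\Delta_j\|^2$. By Gronwall's inequality, $\mathbb E\|\Delta_t\|^2$ and $\mathbb E|\xi_t|^2$ are at most $C$.

Let $0=t_0\le t_1\le\cdots$ be the record times, capped at $K$. These are stopping times. It suffices to show that
$$\mathbb E\sum_i|u_{t_{i+1}}-u_{t_i}|^2\le C\sum_t\alpha_t^2.\tag{9}$$

The path $y'$ is a sum of paths, each of which jumps from zero to $\rho_j$ and then follows the semigroup. By (8), the squared increments of such a path sum to at most $C|\rho_j|^2$. Minkowski's inequality bounds the corresponding sum for $y'$ by $C(\sum_j|\rho_j|)^2$. This proves (9) for $y'$.

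For $y$, define the nonnegative quadratic forms $q_t(u)=|u|^2-|e^{-\alpha_tA}u|^2$. For $t\ge t_i$, let $z_t=y_t-e^{-(\theta_t-\theta_{t_i})A}y_{t_i}$. This process follows the same recursion as $y$ and starts at zero. Optional stopping gives
$$\mathbb E\Big[|z_{t_{i+1}}|^2+\sum_{t_i\le t<t_{i+1}}q_t(z_t)\Big]=\mathbb E\sum_{t_i\le t<t_{i+1}}\alpha_t^2|\xi_t|^2 .\tag{10}$$
The same identity over the whole run gives $\mathbb E\sum_tq_t(y_t)\le C\sum_t\alpha_t^2$. By (8) and telescoping,
$$|y_{t_{i+1}}-y_{t_i}|^2\le2|z_{t_{i+1}}|^2+C\sum_{t_i\le t<t_{i+1}}q_t(y_t-z_t).$$
Use $q_t(y_t-z_t)\le2q_t(y_t)+2q_t(z_t)$, sum over $i$, and apply (10). This proves (9) for $y$, and hence for $u$. ∎
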